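\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\var}{\mathrm{var}}

\title{A Short Regret Proof for Efficient Risk-Averse\\ Heteroscedastic Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Summary}
The regret bound of \citet{che2026} for their algorithm ERAHBO rests on a concentration theorem for martingales in Hilbert space. We derive the bound from Bessel's inequality and one scalar supermartingale. We also correct one index in the algorithm, without which the bound is false.

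\section*{Contribution(s)}
\begin{enumerate}
\item We give a short, self-contained proof of the ERAHBO regret bound, confidence intervals included, with the original assumptions, constants and probability.

\textbf{Context:} Both ingredients are known. Written in terms of one-step prediction errors, they contain the same sum with opposite signs, so adding them gives the confidence interval.

\item We show that each diagonal entry of the mean model's noise matrix should keep the value it had when it was inserted. If the entries are recomputed in every round, the bound can fail with probability arbitrarily close to one.

\textbf{Context:} \citet{che2026} recompute the entries, but apply a lemma that needs them fixed in advance. For their matrix we prove the bound on the event that the confidence intervals hold.
\end{enumerate}

\begin{abstract}
ERAHBO optimizes a mean-variance objective using two Gaussian process (GP) models and a varying number of replications per round. We give an elementary proof of its regret bound. One Gram--Schmidt orthogonalization and one convolution of normal densities yield the confidence intervals, and one scalar inequality sums their widths for both models. The proof takes the noise level assigned to each observation to be fixed before the observation is drawn. The published algorithm revises these levels afterwards, and we show by a counterexample that its theorem is then false as stated.
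\end{abstract}

\section{Introduction}

Two reinforcement learning runs with the same hyperparameters can end with very different returns. Risk-averse heteroscedastic Bayesian optimization (RAHBO; \citealp{makarova2021}) handles such noise by learning the mean and the variance of the outcome from repeated evaluations. Its efficient variant ERAHBO \citep{che2026} lets the number of repetitions change between rounds. Theorem~1 of \citet{che2026} bounds the resulting cumulative regret.

Most of the difficulty of that theorem lies in a quoted confidence lemma \citep[Lemma~7]{kirschner2018}, which in turn uses self-normalized concentration in Hilbert space. The quotation also obscures a hypothesis: the weight of an observation must be determined before its noise is drawn. The weights in the published mean model do not have this property.

We give a \textbf{direct proof of the whole bound}, whose only outside tools are the inequalities of Bessel, Cauchy--Schwarz and Ville. It applies once the weights are frozen, which changes one index in the algorithm. A counterexample shows that the uncorrected statement cannot be proved.

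\section{Problem formulation}

Evaluating a configuration $x\in\X\subset\mathbb R^d$ returns $f(x)$ plus centered noise of variance $\rho^2(x)\le\bar\rho^2$. Both $f$ and $\rho^2$ are unknown and lie in reproducing kernel Hilbert spaces (RKHSs). For a given $\alpha\ge0$, the objective is $\MV(x)=f(x)-\alpha\rho^2(x)$, with maximizer $x^*$.

In round $t$, the learner evaluates a point $x_t$ a total of $k_t\in[k_{\min},k_{\max}]$ times, where $k_{\min}\ge2$. It records the sample mean $\hat m_t$ and the unbiased sample variance $\hat s_t^2$. Every evaluation counts toward the regret
\[
R_T:=\sum_{t=1}^T k_t\bigl(\MV(x^*)-\MV(x_t)\bigr).
\]

Given a kernel $\kappa$, data $(x_s,y_s)_{s\le t}$ and a noise matrix $\Sigma_t=\mathrm{diag}(v_1,\dots,v_t)\succ0$, the GP posterior and the information gain are
\begin{equation}\label{eq:gp}
\begin{gathered}
\mu_t(x)=\kappa_t(x)^\top(K_t+\Sigma_t)^{-1}y_{1:t},\qquad
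\sigma_t^2(x)=\kappa(x,x)-\kappa_t(x)^\top(K_t+\Sigma_t)^{-1}\kappa_t(x),\\
I_t=\tfrac12\ln\bigl(\det(K_t+\Sigma_t)/\det\Sigma_t\bigr).
\end{gathered}
\end{equation}
Here $K_t=(\kappa(x_i,x_j))_{i,j\le t}$ and $\kappa_t(x)=(\kappa(x_i,x))_{i\le t}$. A random variable $\varepsilon$ has \emph{variance proxy} $v$ if $\E e^{\lambda\varepsilon}\le e^{\lambda^2v/2}$ for all real $\lambda$.

\section{Related work}

We first review the known proofs of kernel confidence intervals, then the origins of our ingredients, and finally work relevant to the counterexample.

The standard intervals come from self-normalized concentration \citep{abbasi2012,chowdhury2017}, adapted to heteroscedastic noise by \citet{kirschner2018}. \citet{whitehouse2023} simplify the Hilbert space argument by truncating to finite dimension and passing to the limit. Three shorter arguments are closest to ours. \citet{flynn2025} evaluate a $t$-dimensional Gaussian mixture, rearrange it into an ellipsoid in the RKHS, and maximize over that ellipsoid. Our Lemma~\ref{lem:conf} is the heteroscedastic form of their bound, and its statement is not new. \citet{kirschner2025} obtain the ellipsoid in finite dimension from a ratio of prior and posterior densities, and point to the kernel trick for the general case. \citet[Lemma~C.2]{maran2026} verify the self-normalized supermartingale one round at a time, using rank-one updates of an inverse operator and a scalar Gaussian integral.

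Our supermartingale is the mixture likelihood ratio of \citet{robbins1970}. It is used for GPs by \citet{neiswanger2021} and \citet{flynn2025}, and in product form by \citet{kirschner2025}. Our use of Bessel's inequality is a form of the interpolation bound of \citet{golomb1959}; see \citet{lahr2025} for noise of bounded energy. Orthogonalizing observations into prediction errors is the innovations method \citep{kailath1968}, and \citet{zhdanov2011} relate the sum of their normalized squares to the ridge loss. The step from intervals to regret follows \citet{srinivas2010}, as it does in \citet{makarova2021} and \citet{che2026}.

Fixing weights sequentially is customary in variance-adaptive bandits \citep[e.g.,][]{jun2024}. \citet{wu2026} corrects a time-uniform bound for discounted least squares, where past weights also change, although there the change is deterministic. Our counterexample uses an asymmetric three-point law whose variance is a variance proxy. Such laws were exhibited by \citet{arbel2019}.

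\section{Method}

We recall the algorithm, explain the idea of the proof, and summarize the guarantee.

\subsection{ERAHBO: two models and a noise matrix}

The variance model applies \eqref{eq:gp} to the values $\hat s_t^2$, with kernel $\kappa^{\var}$ and known noise levels $\rho_\eta^2(x_t,k_t)$. The mean model applies it to the values $\hat m_t$, with kernel $\kappa$ and a noise matrix $\widehat\Sigma_t$. For $\ell\in\{f,\var\}$, let $\UCB_t^\ell$ and $\LCB_t^\ell$ be $\mu^\ell_{t-1}\pm\beta_t^\ell\sigma^\ell_{t-1}$. The algorithm queries
\begin{equation}\label{eq:acq}
x_t\in\arg\max_{x\in\X}\ \UCB_t^f(x)-\alpha\,\LCB_t^{\var}(x).
\end{equation}
The rule that selects $k_t$ enters the analysis only through the observation model.

We distinguish two choices for the $s$-th diagonal entry of $\widehat\Sigma_t$:
\begin{equation}\label{eq:matrices}
\text{frozen: }\ \frac{\min\{\UCB_s^{\var}(x_s),\bar\rho^2\}}{k_s},
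\qquad\qquad
\text{refitted: }\ \frac{\min\{\UCB_t^{\var}(x_s),\bar\rho^2\}}{k_s}.
\end{equation}
They agree when the entry is inserted, at $t=s$. \citet{che2026}, following \citet{makarova2021}, use the refitted one. A nonpositive entry can occur only if a variance interval fails; in that case we replace it by $\bar\rho^2/k_s$.

\subsection{Confidence intervals by cancellation}

Suppose a function $g$ is observed with noise terms $\varepsilon_s$. Let $e_s$ be the error of the GP's prediction of $y_s$, and let $q_s$ be its predictive variance. Consider
\[
A_t:=\sum_{s\le t}\Bigl(\frac{\varepsilon_s^2}{v_s}-\frac{e_s^2}{q_s}\Bigr).
\]
Bessel's inequality shows that $(g(x)-\mu_t(x))^2/\sigma_t^2(x)\le\|g\|^2+A_t$ for all data and all $x$. On the other hand, $\exp(A_t/2-I_t)$ is a product of ratios of one-dimensional normal densities, each with conditional mean at most one. Hence $A_t\le2I_t+2\ln(1/\delta)$ for all $t$, with probability at least $1-\delta$. Together these two inequalities are the confidence interval.

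\subsection{Sublinear regret guarantee}

With the frozen matrix and probability at least $1-2\delta$, for all $T$,
\[
R_T=O\Bigl(k_{\max}\,\bar\beta_T^f\sqrt{T\bar\gamma_T}+\alpha k_{\max}\,\bar\beta_T^{\var}\sqrt{T\Gamma_T}\Bigr).
\]
Here $\bar\beta_T^\ell:=\max_{t\le T}\beta_t^\ell$, and $\bar\gamma_T,\Gamma_T$ are the maximal information gains of the two models. The exact statement and its complete proof are in Appendix~\ref{app:proof}.

\section{Discussion}

\subsection{Which steps of the known proofs disappear?}

The earlier proofs first control a quadratic form in the covariance operator, or in its inverse, and then convert that control into a pointwise statement about \eqref{eq:gp}. We never introduce this operator. The proof therefore needs no multivariate Gaussian integral, inverse update, confidence ellipsoid, limit in the dimension, or split into bias and noise. The orthogonalization behind Bessel's inequality also gives the two other facts we need: the chain rule for $I_t$ and the monotonicity of $\sigma_t$ in the noise matrix. Finally, the two separate weighted estimates in Steps~3 and~4 of \citet{che2026} become two substitutions into the scalar inequality \eqref{eq:sum}.

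\subsection{Is the theorem recovered at full strength?}

For the frozen matrix, we obtain the published inequality with the same assumptions, constants and probability, uniformly in $T$. Somewhat smaller multipliers $\beta_t^\ell$ are also allowed.

For the refitted matrix, we prove the same inequality on the event that the intervals hold. This is what Steps~2--5 of the published proof establish. Its Step~1 gives that event probability at least $1-2\delta$, on the ground that the refitted entries exceed the true noise levels. That is not sufficient, because a revised weight can depend on the noise it multiplies. We do not prove the unconditional statement for this matrix, since it is false. Appendix~\ref{app:counter} refutes it with $k_t\equiv2$ and any rule for breaking ties.

\section{Conclusion}

The regret bound for ERAHBO follows from one orthogonalization, one scalar supermartingale and the concavity of the logarithm, provided that past noise levels are not revised. Like \citet{che2026}, we assume an observation model for the aggregated samples and do not analyze optional stopping within a round. Our counterexample is a worst-case construction and has no bearing on their experiments. We leave open how much $\beta_t^f$ must grow to make refitting valid.

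\appendix

\section{Regret bound for ERAHBO}\label{app:proof}

Fix $\delta\in(0,1)$. We use Ville's inequality \citep{ville1939}: a nonnegative supermartingale with $M_0=1$ satisfies $\Pr(\sup_tM_t\ge1/\delta)\le\delta$.

\begin{lemma}[Confidence intervals]\label{lem:conf}
Let $g$ lie in the RKHS $\mathcal H$ of a kernel $\kappa$, let $(\G_t)_{t\ge0}$ be a filtration, and let $y_t=g(x_t)+\varepsilon_t$. Suppose that $x_t$ and $v_t>0$ are $\G_{t-1}$-measurable, and that $\varepsilon_t$ is $\G_t$-measurable with variance proxy $v_t$ given $\G_{t-1}$. Then, with probability at least $1-\delta$, for all $t\ge0$ and $x\in\X$,
\[
|g(x)-\mu_t(x)|\le\sigma_t(x)\sqrt{\|g\|^2+2I_t+2\ln(1/\delta)}.
\]
Moreover, $\sigma_t^2(x)$ is always at most $\kappa(x,x)$ and is nondecreasing in each $v_s$.
\end{lemma}

\begin{proof}
Put $e_s:=y_s-\mu_{s-1}(x_s)$ and $q_s:=v_s+\sigma_{s-1}^2(x_s)$.

\medskip\noindent\textbf{Step 1 (Bessel's inequality).}
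Fix $t$ and the data. Let $u_1,\dots,u_t$ be the standard basis of $\mathbb R^t$. In $\mathcal H\oplus\mathbb R^t$, define
\[
\phi_x:=\kappa(x,\cdot),\qquad a_s:=\phi_{x_s}+\sqrt{v_s}\,u_s,\qquad z:=g+\sum_{s\le t}\frac{\varepsilon_s}{\sqrt{v_s}}\,u_s .
\]
Then $\langle z,\phi_x\rangle=g(x)$ and $\langle z,a_s\rangle=y_s$. The vectors $a_1,\dots,a_s$ have Gram matrix $K_s+\Sigma_s$, and their inner products with $\phi_x$ form $\kappa_s(x)$. If $P_s$ is the orthogonal projection onto their span, \eqref{eq:gp} therefore reads
\[
\mu_s(x)=\langle z,P_s\phi_x\rangle,\qquad \sigma_s(x)=\|\phi_x-P_s\phi_x\|.
\]
In particular, $\sigma_t^2(x)=\min_{c\in\mathbb R^t}\bigl\{\|\phi_x-\sum_sc_s\phi_{x_s}\|^2+\sum_sc_s^2v_s\bigr\}$, which proves the last sentence of the lemma.

Apply Gram--Schmidt to $a_1,\dots,a_t,\phi_x$. For $s\le t$, the $s$-th vector produced is
\[
a_s-P_{s-1}a_s=(\phi_{x_s}-P_{s-1}\phi_{x_s})+\sqrt{v_s}\,u_s,
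\]
because $u_s$ is orthogonal to $a_1,\dots,a_{s-1}$. It has squared length $q_s$ and inner product $e_s$ with $z$. The last vector is $\phi_x-P_t\phi_x$, with length $\sigma_t(x)$ and inner product $g(x)-\mu_t(x)$ with $z$. If it is zero, then $g(x)=\mu_t(x)$. Otherwise Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{s\le t}\frac{e_s^2}{q_s}+\frac{(g(x)-\mu_t(x))^2}{\sigma_t^2(x)}\ \le\ \|z\|^2=\|g\|^2+\sum_{s\le t}\frac{\varepsilon_s^2}{v_s}.
\end{equation}
Gram--Schmidt preserves the Gram determinant, so we also have $2I_t=\sum_{s\le t}\ln(q_s/v_s)$.

\medskip\noindent\textbf{Step 2 (Ville's inequality).}
Let $p_v$ be the density of $\mathcal N(0,v)$. For every real $c$, the ratio
\[
p_{v_s}(\varepsilon_s-c)/p_{v_s}(\varepsilon_s)=\exp\bigl(c\varepsilon_s/v_s-c^2/(2v_s)\bigr)
\]
has mean at most one given $\G_{s-1}$. Average it over $c\sim\mathcal N\bigl(\mu_{s-1}(x_s)-g(x_s),\,\sigma_{s-1}^2(x_s)\bigr)$, a law determined by $\G_{s-1}$. Variances add under convolution, so the average is $p_{q_s}(e_s)/p_{v_s}(\varepsilon_s)$, and its conditional mean is again at most one. Thus $M_t:=\prod_{s\le t}p_{q_s}(e_s)/p_{v_s}(\varepsilon_s)$ is a nonnegative supermartingale. With probability at least $1-\delta$, for all $t$,
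\begin{equation}\label{eq:ville}
2\ln M_t=\sum_{s\le t}\frac{\varepsilon_s^2}{v_s}-\sum_{s\le t}\frac{e_s^2}{q_s}-2I_t\ \le\ 2\ln(1/\delta).
\end{equation}
Adding \eqref{eq:bessel} and \eqref{eq:ville} cancels both sums and proves the lemma.
\end{proof}

We now state the hypotheses of \citet{che2026} that we use. Let $\G_{t-1}$ be generated by the history before round $t$ together with $x_t$ and $k_t$.

\begin{assumption}[Regularity]\label{as:reg}
$f\in\mathcal H_\kappa$ and $\rho^2\in\mathcal H_{\kappa^{\var}}$. For all $x\in\X$, we have $\kappa(x,x)\le1$, $\kappa^{\var}(x,x)\le1$ and $0<\rho^2(x)\le\bar\rho^2$.
\end{assumption}

\begin{assumption}[Aggregated observations]\label{as:obs}
Given $\G_{t-1}$, the error $\hat m_t-f(x_t)$ has variance proxy $\rho^2(x_t)/k_t$, and the error $\hat s_t^2-\rho^2(x_t)$ has a known variance proxy $\rho_\eta^2(x_t,k_t)\in(0,\mathcal R^2]$.
\end{assumption}

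Call the multipliers of a model \emph{admissible} if $\beta_t$ is $\G_{t-1}$-measurable and
\[
\beta_t\ge\sqrt{\|g\|^2+2I_{t-1}+2\ln(1/\delta)},
\]
where $g$ is $f$ or $\rho^2$, and the norm and $I_{t-1}$ belong to that model. The choice of \citet{che2026} is
\begin{equation}\label{eq:beta}
\beta_t=\|g\|+\sqrt{2I_t+2\ln(1/\delta)}.
\end{equation}
It is admissible for the variance model and for the frozen mean model, since there $I_t\ge I_{t-1}$.

Let $\bar\sigma_t$ be the standard deviation of the mean model with noise matrix $\mathrm{diag}_{s\le t}(\bar\rho^2/k_s)$. Taking suprema over all sequences $(x_t,k_t)_{t\le T}$, set
\[
\bar\gamma_T:=\sup\sum_{t=1}^T\frac12\ln\Bigl(1+\frac{\bar\sigma_{t-1}^2(x_t)}{\bar\rho^2/k_t}\Bigr),\qquad
\Gamma_T:=\sup\sum_{t=1}^T\frac12\ln\Bigl(1+\frac{\sigma_{t-1}^{\var}(x_t)^2}{\rho_\eta^2(x_t,k_t)}\Bigr).
\]
Let $E^f$ be the event that $\LCB_t^f\le f\le\UCB_t^f$ on $\X$ for all $t$, and define $E^{\var}$ likewise for $\rho^2$.

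\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:reg} and~\ref{as:obs} hold, let $x_t$ satisfy \eqref{eq:acq}, and let $\beta^{\var}$ be admissible.

\textup{(a)} With the frozen matrix and admissible $\beta^f$, with probability at least $1-2\delta$, for all $T\ge1$,
\begin{equation}\label{eq:main}
R_T\le2\bar\beta_T^f\,k_{\max}\sqrt{\frac{2T\bar\gamma_T}{\ln(1+k_{\max}/\bar\rho^2)}}
+2\alpha\bar\beta_T^{\var}\,k_{\max}\sqrt{\frac{2T\Gamma_T}{\ln(1+\mathcal R^{-2})}}.
\end{equation}

\textup{(b)} With either matrix in \eqref{eq:matrices} and any $\beta_t^f\ge0$, we have $\Pr(E^{\var})\ge1-\delta$, and \eqref{eq:main} holds for all $T\ge1$ on $E^{\var}\cap E^f$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (Coverage).}
Lemma~\ref{lem:conf} gives $\Pr(E^{\var})\ge1-\delta$. For (a), let $\hat v_t$ be the frozen entry of round $t$. Apply the lemma to the sample means with $v_t:=\max\{\hat v_t,\rho^2(x_t)/k_t\}$, which is a $\G_{t-1}$-measurable variance proxy. On $E^{\var}$ we have $v_t=\hat v_t$ for all $t$, so the posterior in the lemma is the one the algorithm uses. Hence $\Pr(E^{\var}\cap E^f)\ge1-2\delta$. It remains to prove \eqref{eq:main} on $E^{\var}\cap E^f$, for either matrix.

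\medskip\noindent\textbf{Step 2 (Summing the widths).}
On this event, \eqref{eq:acq} gives
\[
\MV(x^*)\le\UCB_t^f(x_t)-\alpha\LCB_t^{\var}(x_t)\le\MV(x_t)+2\beta_t^f\sigma_{t-1}^f(x_t)+2\alpha\beta_t^{\var}\sigma_{t-1}^{\var}(x_t).
\]
Both entries in \eqref{eq:matrices} are at most $\bar\rho^2/k_s$, so $\sigma^f_{t-1}\le\bar\sigma_{t-1}$ by Lemma~\ref{lem:conf}. Put $\theta_t^f:=(k_t/k_{\max})\,\bar\sigma_{t-1}^2(x_t)$ and $\theta_t^{\var}:=\sigma_{t-1}^{\var}(x_t)^2$, which lie in $[0,1]$. Since $k_t\le\sqrt{k_tk_{\max}}\le k_{\max}$,
\[
R_T\le2\bar\beta_T^f\,k_{\max}\sum_{t\le T}\sqrt{\theta_t^f}+2\alpha\bar\beta_T^{\var}\,k_{\max}\sum_{t\le T}\sqrt{\theta_t^{\var}}.
\]
For $\theta_t\in[0,1]$ and $c>0$, concavity gives $\theta_t\ln(1+c)\le\ln(1+c\theta_t)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sum}
\sum_{t\le T}\sqrt{\theta_t}\le\sqrt{\frac{T\sum_{t\le T}\ln(1+c\theta_t)}{\ln(1+c)}}.
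\end{equation}
The sum of logarithms is at most $2\bar\gamma_T$ for $\theta^f$ with $c=k_{\max}/\bar\rho^2$, and at most $2\Gamma_T$ for $\theta^{\var}$ with $c=\mathcal R^{-2}$. This proves \eqref{eq:main}.
\end{proof}

\paragraph{Remark on the refitted matrix.}
Inequality \eqref{eq:bessel} holds for arbitrary positive $v_s$. Inequality \eqref{eq:ville} needs $v_s$ to be known before $\varepsilon_s$ is drawn, and this is the only place where freezing is used.

\section*{Supplementary Materials}

\section{A counterexample for the refitted matrix}\label{app:counter}

This section is not needed for Theorem~\ref{thm:main}. It shows that part~(a) is false for the refitted matrix. In the example, the algorithm revisits the points whose first sample variance was zero. Their first sample means are too low on average, and refitting raises the weight of exactly these observations.

\begin{proposition}[Failure under refitting]
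Fix $\delta\in(0,1/2)$. There is a sequence of instances, indexed by $N$, that satisfy the hypotheses of Theorem~1 of \citet{che2026} with $k_{\min}=k_{\max}=2$ and have the following property. Run ERAHBO for $T=N^2$ rounds with the refitted matrix, the multipliers \eqref{eq:beta} and any rule for ties. Then the right side of \eqref{eq:main} is $O(N^{3/2}\ln N)$, whereas $R_T\ge2\cdot10^{-4}(N^2-2N)$ with probability tending to one as $N\to\infty$.
\end{proposition}

\begin{proof}
Throughout, $N$ is large, and all estimates are uniform over $t\le T$ and over sample paths.

\medskip\noindent\textbf{Step 1 (The instance).}
Let $C=\{1,\dots,N\}$, $\X=\{0\}\cup C$ and $\Delta=10^{-4}$. Set
\[
f=\Delta\mathbf 1_C,\quad \kappa(x,x')=\mathbf 1_C(x)\mathbf 1_C(x'),\quad \kappa^{\var}(x,x')=\mathbf 1\{x=x'\},\quad \alpha=1/N,\quad\bar\rho^2=N.
\]
Every evaluation has independent noise $\xi$, equal to $-2,1,3$ with probabilities $\frac25,\frac12,\frac1{10}$. Its first four moments are $0,3,0,15$. Thus $\rho^2\equiv3$, $\|\rho^2\|=3\sqrt{N+1}$ and $\|f\|=\Delta$.

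We check that the variance $3$ is also a variance proxy. Put $u=3|\lambda|$ and $h_j=u^j/j!$. We have $|\E\xi^j|\le15\cdot3^{j-4}$ for $j\ge4$, and $h_{2i+1}\le\frac12h_{2i}+h_{2i+2}$ by the AM--GM inequality. Therefore
\[
\E e^{\lambda\xi}-1-\frac{u^2}6\le\frac5{27}\sum_{j\ge4}h_j\le\frac5{18}h_4+\frac{25}{54}\sum_{i\ge3}h_{2i}\le\sum_{i\ge2}\frac{(2i-1)!!}{3^i}h_{2i}=e^{u^2/6}-1-\frac{u^2}6 .
\]
The last inequality holds because $(2i-1)!!/3^i$ equals $\frac13$ at $i=2$ and is at least $\frac59$ afterwards. Hence $\E e^{\lambda\xi}\le e^{3\lambda^2/2}$. The sample variance lies in $[0,\frac{25}2]$, so Hoeffding's lemma allows $\rho_\eta=\mathcal R=7$.

\medskip\noindent\textbf{Step 2 (Size of the claimed bound).}
At a point visited $n$ times, the variance model has
\begin{equation}\label{eq:varpost}
\mu^{\var}=\frac{\text{sum of its $n$ sample variances}}{49+n}\in\bigl[0,\tfrac{25}2\bigr],\qquad\sigma^{\var}=\frac7{\sqrt{49+n}}.
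\end{equation}
Also $2\Gamma_T\le(N+1)\ln(1+T)$, so $3\sqrt N\le\beta_t^{\var}=O(\sqrt{N\ln N})$. It follows that $1/N\le\UCB_t^{\var}\le N$, and truncation at $\bar\rho^2$ never acts. Since $\kappa$ has rank one, $\bar\gamma_T$ and the information gain of the mean model are at most $\frac12\ln(1+2NT)$. Hence $\beta_t^f=O(\sqrt{\ln N})$, and the right side of \eqref{eq:main} is $O(N^{3/2}\ln N)$. We use only these estimates on the multipliers. They remain true if \eqref{eq:beta} is computed with $I_{t-1}$, or with the true noise levels.

\medskip\noindent\textbf{Step 3 (Order of the queries).}
Draw all noise in advance. Let $m_{x,j}$ be the sample mean at the $j$-th visit to $x$, and let $Z\subset C$ be the set of points whose first sample variance is zero.

Since $\UCB_t^f$ is constant on $C$ and $\alpha>0$, any query in $C$ minimizes $\LCB_t^{\var}$ over $C$. By \eqref{eq:varpost} and $\beta_t^{\var}\ge3\sqrt N$, unvisited points come first. Points visited once come next, in increasing order of sample variance. So the first $N+|Z|$ queries in $C$, as far as they occur, visit every point of $C$ once and then every point of $Z$ again.

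\medskip\noindent\textbf{Step 4 (Bias).}
A point belongs to $Z$ exactly when its first two noise values coincide. Thus
\[
\E\bigl[(m_{x,1}-\Delta)\mathbf 1\{x\in Z\}\bigr]=-2\cdot\tfrac4{25}+\tfrac14+\tfrac3{100}=-\tfrac1{25}.
\]
Consequently,
\[
S:=\sqrt{50}\sum_{x\in C\setminus Z}m_{x,1}+\sqrt{51}\sum_{x\in Z}(m_{x,1}+m_{x,2})
\]
is a sum of $N$ bounded i.i.d.\ terms, one for each $x\in C$, with mean at most
\[
2\sqrt{51}\,\Delta-(\sqrt{51}-\sqrt{50})/25<15\Delta-1/375<-10^{-3}.
\]
By the law of large numbers, $S\le-N/1000$ with probability tending to one. Assume this from now on.

\medskip\noindent\textbf{Step 5 (The optimal points are abandoned).}
Consider any round $t\le T$ before which exactly $N+|Z|$ queries were made in $C$. An observation at $x_s\in C$ has weight $w_s:=2/\UCB_{t-1}^{\var}(x_s)$, the inverse of its entry in $\widehat\Sigma_{t-1}$. With $b:=2/(7\beta_{t-1}^{\var})$, \eqref{eq:varpost} gives
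\[
w_s=b\bigl(\sqrt{49+n_s}+O(N^{-1/2})\bigr),
\]
where $n_s\le2$ counts the visits to $x_s$ in the first $t-2$ rounds. Apart from at most two observations at $x_{t-1}$, we have $n_s=2$ on $Z$ and $n_s=1$ on $C\setminus Z$. Summing over the observations in $C$,
\[
\sum_s w_s\hat m_s=b\bigl(S+O(\sqrt N)\bigr),\qquad W:=\sum_sw_s\in[6bN,15bN],\qquad bN=\Omega\bigl(\sqrt{N/\ln N}\bigr).
\]
Observations at $0$ do not affect the mean model, because $\kappa(0,\cdot)=0$. For $x\in C$, therefore,
\[
\UCB_t^f(x)=\frac{\sum_sw_s\hat m_s}{1+W}+\frac{\beta_t^f}{\sqrt{1+W}}\le-\frac1{15000}+o(1).
\]
Meanwhile $\UCB_t^f(0)=0$, and $\alpha|\LCB_t^{\var}|=o(1)$ everywhere. So round $t$ queries $0$, and the number of queries in $C$ never exceeds $N+|Z|\le2N$. Each of the other rounds costs $2\Delta$, which gives $R_T\ge2\Delta(N^2-2N)$.
\end{proof}

\noindent\textbf{Takeaway.}
Overestimating the noise level does not by itself make a weighted GP interval valid. Estimates that depend on the noise they weight can bias the posterior mean by more than the interval's width. The frozen matrix rules out this dependence.

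\end{document}
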